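# Monitoring and the Speed of Rational Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a discounted repeated game see a public signal of their actions and respond optimally to a common forecast in public strategies. What each player sees, and what an outside observer sees, is absolutely continuous with respect to that forecast. I show that every finite monitoring structure has a rational *speed* $\nu\in[0,1]$. If $\nu>0$, the forecast approaches Nash equilibrium at the rate $t^{-\nu}$, with density one, for every distribution of payoffs and every discount factor, and in the worst case no faster. If $\nu=0$, convergence can fail. With two players, the speed is $0$, $1/2$ or $1$. With enough players, every rational number in $[0,1]$ occurs.

Key words: Repeated Games, Rational Learning, Imperfect Monitoring, Speed of Convergence

Journal of Economic Literature classification numbers: C73, D83.

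## 1. Introduction

This paper determines how fast rational learning approaches equilibrium in a repeated game whose actions are seen only through a public signal.

Kalai and Lehrer [93] proved that, under perfect monitoring, optimizing players eventually play close to a Nash equilibrium if the truth is absolutely continuous with respect to their beliefs. Kalai and Lehrer [95] treated imperfect monitoring, where the limit may be only a subjective equilibrium. Sandroni [97], and then Sandroni and Smorodinsky [99], showed that absolute continuity makes predictions accurate at the rate $t^{-1/2}$, outside a set of periods of density zero. Jordan [91] and [95] obtained convergence of forecasts when payoffs are drawn from independent priors. Jordan [92] proved an exponential rate for myopic players under perfect monitoring, with sufficiently uniform priors and a regular limit. Vives [93] found a rate as slow as $t^{-1/6}$ in a market model.

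The speed of prediction does not settle the speed of convergence to equilibrium, for two reasons. First, a forecast can be an equilibrium without being accurate. It is enough that it give no weight to inferior actions, and such weight may be detected faster than other errors. Second, errors about different players may hide one another in the signal. They are then detected more slowly.

I assume that the players best respond to a common forecast, which is a profile of public strategies. With two players, agreement is no restriction. I also assume absolute continuity for the observations of each player and of an outside observer. Payoffs may be fixed or random. When they are random, absolute continuity is required only ex ante, and may fail given the realized payoffs. Let $G_t$ be the largest gain, at the true payoffs, that a player can obtain by deviating from the forecast from period $t$ on.

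The central result is the following. Each finite monitoring structure has a rational speed $\nu\in[0,1]$, defined by a one-period minimization in which payoffs play no part. If $\nu>0$, then
$$\sum_t G_t^{1/\nu}<\infty\quad\text{almost surely,}$$
for every distribution of payoffs and every discount factor. Hence $t^{\nu}G_t$ goes to zero with density one.

The summability condition is exact. Any sequence of errors that satisfies it is, up to a constant, a lower bound for $G_t$ in some game with the given monitoring. If $\nu=0$, there is a game in which $G_t$ stays away from zero.

I then find which speeds are possible. Suppose there are two players, or that each player generates a separate signal. The speed is $1$ if every action has a signal that betrays it, $1/2$ if actions can be identified only statistically, and $0$ otherwise. Thus, in Sandroni's model with two optimizing players, beliefs approach equilibrium at the rate $t^{-1}$, and an arbitrarily small amount of noise halves the exponent. This classification fails with three players, where $2/3$ and $1/4$ also occur. If the number of players is unrestricted, the possible speeds are exactly the rational numbers in $[0,1]$.

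As in Jordan's work, these results concern forecasts. The mixed actions of the realized types need not converge (Foster and Young [01]). Also, $\nu$ is a worst case over payoffs, so learning may be faster in a particular game.

Several tools are borrowed. The link between absolute continuity and Hellinger distances is due to Kakutani [48] and to Kabanov, Liptser and Shiryaev [77]. The relative entropy accounting follows Gossner [11]. Foster and Krishnamurthy [21] used an equivalent of the squared Hellinger distance to control small losses. Covering the payoff space at all scales is the method of Dudley [67]. The informativeness of optimal actions about payoffs is exploited in inverse optimization (see Sakaue, Tsuchiya, Bao and Oki [25]). Fractional exponents from degenerate identification are familiar in statistics (Chen [95]), and semialgebraic asymptotics were used in games by Bewley and Kohlberg [76].

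## 2. The Model

There are $n\ge 2$ players. Player $i$ has a finite action set $A_i$, and at least one player has two or more actions. Let $A=\prod_iA_i$, and let $Y$ be a finite set of signals. A *monitoring structure* $\rho$ assigns a distribution $\rho(a)=\rho(\cdot|a)$ on $Y$ to each $a\in A$. It is extended linearly to distributions on $A$.

In period $t=0,1,\dots$, the players choose $a_t\in A$ and all observe a signal $y_t$. Each player also knows his own actions. The public history is $h_t=(y_0,\dots,y_{t-1})$. A *public strategy* maps public histories to mixed actions.

Player $i$ has a payoff function $\theta_i\in[0,1]^A$, which he knows. Payoffs are discounted by $\delta\in[0,1)$ and normalized by $1-\delta$.

A *forecast* $\pi=(\pi_1,\dots,\pi_n)$ is a profile of public strategies. Every player other than $i$ believes that $i$ follows $\pi_i$. With two players, any pair of beliefs in public strategies is a forecast. With more, any two players must agree about a third, as in Aumann and Brandenburger [95].

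The *true play* is a probability measure $P$ on $(\theta,a_0,y_0,a_1,y_1,\dots)$. Given $\theta$, the past and $a_t$, the signal $y_t$ has distribution $\rho(a_t)$. No other structure is imposed. Payoffs may have any joint distribution, and actions may depend on private histories or on correlated private information.

Let $U_i(\theta_i,h)$ be player $i$'s continuation payoff after $h$ when everyone follows $\pi$. Let $V_i(\theta_i,h)$ be the most he can obtain after $h$ against $\pi_{-i}$. The *loss* from the action $a_i$ is
$$\ell_i(\theta_i,h,a_i)=V_i(\theta_i,h)-(1-\delta)\,\theta_i(a_i,\pi_{-i}(h))-\delta\sum_y\rho(y|a_i,\pi_{-i}(h))\,V_i(\theta_i,(h,y)).$$
It lies in $[0,1]$, and it vanishes exactly at the optimal actions.

## 3. Main Concepts and Results

**Definition 1.** *The players are rational if, $P$-almost surely, $\ell_i(\theta_i,h_t,a_{i,t})=0$ for all $i$ and $t$.*

It is convenient to treat the outside observer as a player $0$ with a single action. For each *observer* $j\in\{0,\dots,n\}$, let $P^j$ be the true distribution of the sequence $(a_{j,t},y_t)_{t\geq 0}$. Let $Q^j$ be the distribution that $j$ expects. Under $Q^j$, his own action has the same conditional distribution, given his earlier actions and signals, as under $P^j$. The signal is then drawn from $\rho(a_{j,t},\pi_{-j}(h_t))$. In particular, $Q^0$ is the distribution of signals generated by $\pi$.

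**Definition 2.** *The forecast is compatible for observer $j$ if $P^j$ is absolutely continuous with respect to $Q^j$. It is compatible if this holds for $j=0,\dots,n$.*

Let $L^j_t$ be the likelihood ratio of $P^j$ to $Q^j$ over the first $t$ periods. With fixed payoffs, independent strategies and perfect monitoring, compatibility for the players is the assumption of Kalai and Lehrer [93] and Sandroni [97]. With random payoffs, it is an ex ante condition, as in Nyarko [98].

**Definition 3.** *The equilibrium gap in period $t$ is*
$$G_t=\max_i\,[V_i(\theta_i,h_t)-U_i(\theta_i,h_t)].$$

That is, after $h_t$ the forecast is a $G_t$-Nash equilibrium of the repeated game with the true payoffs.

**Definition 4.** *A sequence $c_t\geq 0$ goes to zero with density one if, for every $\varepsilon>0$, the fraction of periods $t\le T$ with $c_t>\varepsilon$ goes to zero as $T$ grows.*

Example 1 shows how monitoring affects the gap.

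**Example 1.** *In a prisoners' dilemma, both players always defect. The forecast is that each cooperates in period $t$ with probability $(t+2)^{-\gamma}$, $\gamma>0$, regardless of the history. The players are rational, and $G_t$ is of order $t^{-\gamma}$. Under perfect monitoring, the forecast is compatible if and only if $\gamma>1$. If each action is misreported independently with a fixed probability in $(0,1/2)$, it is compatible if and only if $\gamma>1/2$. Both claims follow from Kakutani's theorem, stated in the Appendix.*

To treat general monitoring, I measure the evidence that one period yields against a wrong forecast. For distributions $\mu,\mu'$ on a finite set, the Hellinger distance $H$ is defined by
$$H^2(\mu,\mu')=\sum_x\left(\sqrt{\mu(x)}-\sqrt{\mu'(x)}\right)^2 .$$

Let $\alpha\in\Delta(A)$ be a true distribution of actions, with marginals $\alpha_i$. Let $\beta\in\prod_i\Delta(A_i)$ be a forecast of them. For observer $j$, compare two distributions of the pair $(a_j,y)$:

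- draw $a$ from $\alpha$, and then $y$ from $\rho(a)$;
- draw $a_j$ from $\alpha_j$, and then $y$ from $\rho(a_j,\beta_{-j})$.

Let $D_j(\alpha,\beta)$ be the squared Hellinger distance between them, and let $D=\sum_{j=0}^nD_j$. Note that $D_0(\alpha,\beta)=H^2(\rho(\alpha),\rho(\beta))$. Finally, let
$$e(\alpha,\beta)=\max_i\ \beta_i\{a_i:\alpha_i(a_i)=0\}.$$

**Definition 5.** *The detection function of $\rho$ is*
$$\omega(\varepsilon)=\min\{D(\alpha,\beta):e(\alpha,\beta)\ge\varepsilon\},\qquad 0<\varepsilon\le 1.$$

Thus $\omega(\varepsilon)$ is the least evidence against a forecast that gives probability at least $\varepsilon$ to actions some player does not use.

**Proposition 1.** *Either $\omega(\varepsilon)=0$ for some $\varepsilon>0$, or there are a rational number $p\ge1$ and constants $c,c'>0$ such that $c\varepsilon^p\le\omega(\varepsilon)\le c'\varepsilon^p$ on $(0,1]$. If the entries of $\rho$ are rational, an algorithm decides which case holds and finds $p$.*

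Proof - See Appendix.

**Definition 6.** *The speed of $\rho$ is $\nu=0$ in the first case of proposition 1, and $\nu=1/p$ in the second.*

Propositions 2 and 3 are the main result.

**Proposition 2.** *Let $\rho$ have speed $\nu>0$. If the players are rational and the forecast is compatible, then*
$$\sum_tG_t^{1/\nu}<\infty\quad P\text{-almost surely.}$$
*If, in addition, the likelihood ratios $L^j_t$ never exceed $m\geq 1$, then the expectation of this sum is at most $K(1+\log m)$, where $K$ depends only on $\rho$ and $\delta$.*

Proof - See Appendix.

**Corollary 1.** *Let $\nu>0$. If the players are rational and the forecast is compatible, then $t^\nu G_t$ almost surely goes to zero with density one.*

Indeed, by Kronecker's lemma, the averages of $tG_t^{1/\nu}$ go to zero. This is the step taken in lemma A.3 of Sandroni [97].

**Proposition 3.** *Fix $\rho$ and $\delta$. If $\nu>0$, let $\varepsilon_t\in(0,1]$ be any sequence with $\sum_t\varepsilon_t^{1/\nu}<\infty$. Then there are fixed payoffs, a rational true play and a compatible forecast such that*
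$$G_t\ge\tfrac12(1-\delta)\,\varepsilon_t\quad\text{for all }t.$$
*If $\nu=0$, the same holds for some positive constant sequence $\varepsilon_t$.*

Proof - See Appendix.

Taking $\varepsilon_t=(t+1)^{-\gamma}$ with $\gamma>\nu$ shows that the exponent in corollary 1 cannot be raised. In the game constructed, all players but one are indifferent, and for a general $\rho$ the true actions may be correlated. In the cases whose speed is computed in propositions 4 and 5, the players can be taken to randomize independently.

I now compute the speed. The structure $\rho$ is a *product* if $y=(y_1,\dots,y_n)$ and $\rho(y|a)=\prod_i\rho_i(y_i|a_i)$. Perfect monitoring is an example.

**Definition 7.** *Monitoring is identifying if, for every $i$ and every $a_{-i}$, the vectors $\rho(a_i,a_{-i})$, $a_i\in A_i$, are linearly independent. It is revealing if, for every $i$ and every $a$, some signal has positive probability under $a$ and zero probability under $(a_i',a_{-i})$ for all $a_i'\ne a_i$.*

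The first condition is the individual full rank of Fudenberg, Levine and Maskin [94], imposed at all pure profiles. The second implies the first.

**Proposition 4.** *If monitoring is not identifying, then $\nu=0$. If it is not revealing, then $\nu\le1/2$. If $n=2$ or $\rho$ is a product, then*
$$\nu=\begin{cases}1&\text{if monitoring is revealing,}\\ 1/2&\text{if it is identifying but not revealing,}\\ 0&\text{otherwise,}\end{cases}$$
*and proposition 2 holds without any assumption on the outside observer.*

Proof - See Appendix.

Compatibility holds automatically in a Bayesian equilibrium with independent types and product monitoring. This gives a rate for Jordan's model with patient players and noisy signals.

**Corollary 2.** *Let $\rho$ be an identifying product structure, and let $\delta>0$. Let $\theta_1,\dots,\theta_n$ be independent, with arbitrary distributions. Suppose the players follow a Bayesian Nash equilibrium of the repeated game, and let $\pi_i(h)$ be the distribution of $i$'s action given $h$. Then $E\sum_tG_t^2\le K$, where $K$ depends only on $\rho$ and $\delta$.*

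Proof - Compute $\pi_i(h)$ by Bayes' rule from $i$'s prior, $i$'s strategy and $i$'s signals, and define it arbitrarily if those signals have zero likelihood. Whatever strategy $j$ uses, the likelihood of a public history factors across players. So the players' types and private histories are independent given $h$, and $j$ faces exactly $\pi_{-j}$. Hence the players are rational and $L^j_t=1$. Apply propositions 2 and 4, noting that $\nu\geq 1/2$ and $G_t\le 1$. q.e.d.

Propositions 2 and 4 might suggest that no other speeds exist. Example 2 shows where others come from.

**Example 2.** *The forecast gives probability $q$ to an action that player 1 never uses. Player 2 uses a certain action with probability $b$, and this is forecast correctly. One signal has forecast probability proportional to $q+b$, and another to $qb$. To an outside observer, these signals give evidence of order*
$$\frac{q^2}{q+b}+qb .$$
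*If $b$ is large, the second signal exposes the error. If $b$ is small, the first does. The evidence is weakest when $b$ is near $\sqrt q$, where it is of order $q^{3/2}$. This points to the speed $2/3$.*

Players 1 and 2 know their own actions, so they would learn more than the outside observer. This advantage disappears if the signal is encrypted with a key chosen by a third player. Combining encryption with a larger version of example 2 gives every rational speed.

**Proposition 5.** *Every rational number in $[0,1]$ is the speed of some finite monitoring structure. The speeds $2/3$ and $1/4$ occur with three players.*

Proof - See Appendix.

The structures in proposition 5 are special. If all the vectors $\rho(a)$, $a\in A$, are linearly independent and have full support, then $\nu=1/2$, by lemma A.4 and proposition 4. I do not know which speeds are possible for a fixed number $n\ge3$ of players.

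## Appendix

The letters $K$ and $c$ denote positive constants that depend only on $\rho$ and $\delta$, and may change from line to line. I use these standard facts, where $KL$ denotes relative entropy.

- $H$ is a metric. It does not increase when the same stochastic kernel is applied to both arguments.
- $H^2\le\|\cdot\|_1\le2H$ and $H^2\le KL$.
- If $\mu(S)=0$, then $H^2(\mu,\mu')\ge\mu'(S)$.
- If $0\le\varphi\le1$, then $\left|\sqrt{E_\mu\varphi}-\sqrt{E_{\mu'}\varphi}\right|\le H(\mu,\mu')$.

I also use Kakutani's theorem. Let $\mu_t$ and $\mu'_t$ be distributions on a finite set, with $\mu_t$ absolutely continuous with respect to $\mu_t'$. Then $\prod_t\mu_t$ is absolutely continuous with respect to $\prod_t\mu_t'$ if and only if $\sum_tH^2(\mu_t,\mu'_t)<\infty$.

**Proof of Proposition 1** - For a player $i$ and a nonempty proper subset $S$ of $A_i$, let $\omega_{i,S}(\varepsilon)$ be the minimum of $D$ over the compact set $\{\alpha_i(S)=0,\ \beta_i(S)\ge\varepsilon\}$. Then $\omega$ is the minimum of these finitely many functions. Since $D$ is continuous and semialgebraic, they are all semialgebraic. They are also bounded and nondecreasing.

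A semialgebraic function that is positive on $(0,1]$ is asymptotic at zero to $c\varepsilon^p$, with $c>0$ and $p$ rational (see Bochnak, Coste and Roy [98]). Monotonicity and boundedness extend the two-sided estimate to $(0,1]$.

To see that $p\ge1$, let $\alpha$ be a pure profile. Obtain $\beta$ by moving probability $\varepsilon$ to another action of one player. Then $D_j\le2\varepsilon$ for every $j$.

Finally, let $\rho$ have rational entries. The first alternative is a first-order sentence about real numbers. So is the second, for each given rational $p$. Decide the first by Tarski's algorithm and, if it fails, try each $p$ in turn.

q.e.d.

Fix a set $J$ of observers for whom the forecast is compatible. For $m\ge1$, let
$$\Omega_m=\{L^j_t\le m\text{ for all }t\text{ and all }j\in J\}.$$
Each $L^j$ is a nonnegative $Q^j$-martingale. So its paths are bounded almost surely under $Q^j$, and hence under $P^j$. Therefore $P(\Omega_m)\to1$.

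Given an event $B\subset\Omega_m$ with $P(B)>0$, let $R=P(\cdot|B)$. At each history $h=h_t$ with $R(h)>0$, define:

- $\alpha(h)$, the $R$-distribution of $a_t$ given $h$;
- $\eta(h)$, the squared Hellinger distance between the $R$-distribution of $(a_t,y_t)$ given $h$ and the distribution $\alpha(h)(a)\rho(y|a)$;
- $d(h)$, the squared Hellinger distance between the $R$-distribution of $y_t$ given $h$ and $\rho(\pi(h))$.

The term $\eta$ is needed because conditioning on $B$ may distort the signals.

**Lemma A.1** Let $\Lambda=\log(m/P(B))$. Then
$$E_R\sum_t\eta(h_t)\le\Lambda\qquad\text{and}\qquad E_R\sum_tD_j(\alpha(h_t),\pi(h_t))\le4\Lambda\quad\text{for }j\in J.$$

Proof - Since $R\le P/P(B)$, the relative entropy of $R$ with respect to $P$ is at most $\log(1/P(B))$ on any $\sigma$-algebra. Apply the chain rule to the sequence of all actions and signals, and keep only the terms for the signals. This gives
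$$\sum_tE_R\,KL\big(R(y_t\mid\text{past},a_t)\,\big\|\,\rho(a_t)\big)\le\Lambda .$$
By convexity, the inequality persists if the past is replaced by $h_t$. Since $H^2\le KL$, the first claim follows.

Now let $R^j$ be the $R$-distribution of $j$'s observations. Over the first $T$ periods,
$$KL(R^j\|Q^j)=KL(R^j\|P^j)+E_R\log L^j_T\le\Lambda .$$
Let $\eta_j(h)$ be the squared Hellinger distance between the $R$-distribution of $(a_{j,t},y_t)$ given $h$ and the distribution $\alpha_j(h)(a_j)\,\rho(y|a_j,\pi_{-j}(h))$. Under $Q^j$, the signal depends on $j$'s past and present observations only through $(h_t,a_{j,t})$. So the chain rule and convexity again give $E_R\sum_t\eta_j(h_t)\le\Lambda$. By the triangle inequality,
$$D_j(\alpha(h),\pi(h))\le2\eta(h)+2\eta_j(h).$$

q.e.d.

Write $E_\pi[\,\cdot\,|h]$ for the expectation when play after $h$ follows $\pi$.

**Lemma A.2** Let $\varphi$ map public histories into $[0,1]$. If $R(h_t)>0$, then
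$$E_\pi[\varphi(h_{t+s})|h_t]\le(s+1)\,E_R\Big[\varphi(h_{t+s})+\sum_{u=0}^{s-1}d(h_{t+u})\,\Big|\,h_t\Big].$$

Proof - Let $\mu_u$ be the distribution of the next $s$ signals when the first $u$ are drawn from $R(\cdot|h_t)$ and the rest are generated by $\pi$. The measures $\mu_u$ and $\mu_{u+1}$ differ in only one transition. Hence $H^2(\mu_u,\mu_{u+1})=E_R[d(h_{t+u})|h_t]$. Therefore
$$\sqrt{E_{\mu_0}\varphi}\le\sqrt{E_{\mu_s}\varphi}+\sum_{u=0}^{s-1}\sqrt{E_R[d(h_{t+u})|h_t]} .$$
Square both sides and apply the Cauchy-Schwarz inequality.

q.e.d.

**Lemma A.3** Let $p\ge1$, and suppose that, for all $\alpha$ and $\beta$,
$$e(\alpha,\beta)+D_0(\alpha,\beta)\le K\Big(\sum_{j\in J}D_j(\alpha,\beta)\Big)^{1/p}.\tag{1}$$
If the players are rational, then
$$E\Big[1_{\Omega_m}\sum_tG_t^p\Big]\le K(1+\log m).$$

Proof - Fix a player $i$, and let $G_{i,t}=V_i(\theta_i,h_t)-U_i(\theta_i,h_t)$. By the definition of the loss,
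$$V_i(h)-U_i(h)=\sum_{a_i}\pi_i(a_i|h)\,\ell_i(h,a_i)+\delta\sum_y\rho(y|\pi(h))\,[V_i(h,y)-U_i(h,y)],$$
where $\theta_i$ is omitted. Iterating,
$$G_{i,t}=\sum_{s\ge0}\delta^sE_\pi\Big[\sum_{a_i}\pi_i(a_i|h_{t+s})\,\ell_i(\theta_i,h_{t+s},a_i)\,\Big|\,h_t\Big],\tag{2}$$
with $\theta_i$ held fixed inside the expectation.

For each $k\ge1$, partition $[0,1]^A$ into $2^{(k+1)|A|}$ cubes of side $2^{-k-1}$. For a cube $C$, let $B_C=\Omega_m\cap\{\theta_i\in C\}$. Ignore the cubes for which this event is null. For the others, define $R$, $\alpha$, $\eta$ and $d$ as above with $B=B_C$. Let
$$\varphi_C(h)=\pi_i(h)\{a_i:\alpha_i(h)(a_i)=0\}\quad\text{if }R(h)>0,$$
and let $\varphi_C(h)=1$ otherwise.

The value $V_i$ is 1-Lipschitz in $\theta_i$ in the sup norm, so $\ell_i$ is 2-Lipschitz. Suppose $R(h)>0$ and $\alpha_i(h)(a_i)>0$. By rationality, $a_i$ has zero loss at $h$ for some payoff function in $C$. So its loss is at most $2^{-k}$ for every payoff function in $C$. Hence, for all $\theta_i\in C$ and all $h$,
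$$\pi_i(h)\{a_i:\ell_i(\theta_i,h,a_i)>2^{-k}\}\le\varphi_C(h).$$

Every $\ell\in[0,1]$ satisfies $\ell\le\sum_{k\ge1}2^{1-k}1\{\ell>2^{-k}\}$. Let $C_k$ be the cube of level $k$ that contains the realized $\theta_i$. By (2), almost surely on $\Omega_m$,
$$G_{i,t}\le\sum_{k\ge1}\sum_{s\ge0}2^{1-k}\delta^sX_t^{k,s},\qquad X^{k,s}_t=E_\pi[\varphi_{C_k}(h_{t+s})|h_t].\tag{3}$$

Fix a cube $C$ of level $k$, and let $x=\varphi_C+d$. At a history with $R(h)>0$, evaluate $e$ and $D_j$ at $(\alpha(h),\pi(h))$. Then $\varphi_C\le e$ and $d\le2\eta+2D_0$. Since $\eta\le2$, inequality (1) gives
$$x^p\le K\Big(\eta+\sum_{j\in J}D_j\Big).$$
By lemma A.1,
$$E_R\sum_tx(h_t)^p\le K\log(m/P(B_C)).$$
By lemma A.2, $R$-almost surely,
$$X^{k,s}_t\le(s+1)\sum_{u=0}^sE_R[x(h_{t+u})|h_t].$$
Jensen's and Minkowski's inequalities now yield
$$E_R\sum_t(X_t^{k,s})^p\le K(s+1)^{2p}\log(m/P(B_C)).$$

Multiply by $P(B_C)$ and add over the cubes of level $k$. The events $B_C$ and the complement of $\Omega_m$ form a partition, whose entropy is at most $(k+2)|A|$. Hence
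$$E\Big[1_{\Omega_m}\sum_t(X^{k,s}_t)^p\Big]\le K(s+1)^{2p}\big(\log m+(k+2)|A|\big).$$
Finally, apply Minkowski's inequality to (3):
$$\Big(E\Big[1_{\Omega_m}\sum_tG_{i,t}^p\Big]\Big)^{1/p}\le K\sum_{k,s}2^{-k}\delta^s(s+1)^2\big(\log m+(k+2)|A|\big)^{1/p}\le K(1+\log m)^{1/p}.$$
Since $G_t^p\le\sum_iG_{i,t}^p$, the lemma follows.

q.e.d.

**Proof of Proposition 2** - Let $J=\{0,\dots,n\}$ and $p=1/\nu$. By proposition 1, $e\le KD^{1/p}$. Since $D$ is bounded and $p\ge1$, also $D_0\le KD^{1/p}$. So (1) holds. Both claims follow from lemma A.3, because $P(\Omega_m)\to1$.

q.e.d.

**Proof of Proposition 3** - Suppose $\nu>0$. The sets $\{\omega=\omega_{i,S}\}$ are semialgebraic and cover $(0,1]$, so one of them contains an interval $(0,\bar\varepsilon)$. For that pair $(i,S)$, we have $\omega_{i,S}(\varepsilon)\le K\varepsilon^{1/\nu}$ on $(0,1]$. If $\nu=0$, choose instead a pair $(i,S)$ and a constant $\varepsilon_t=\varepsilon$ with $\omega_{i,S}(\varepsilon)=0$. In both cases there are $\alpha^t$ and $\beta^t$ such that
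$$\alpha^t_i(S)=0,\qquad\beta^t_i(S)\ge\varepsilon_t,\qquad\sum_tD(\alpha^t,\beta^t)<\infty .$$

Let player $i$ earn $0$ if his action is in $S$, and $1$ otherwise. Let the other players always earn $0$. In the true play, draw $a_t$ from $\alpha^t$, independently of the past. The players are rational.

Let the forecast of each player $l$ in period $t$ be
$$(1-2^{-t-1})\beta_l^t+2^{-t-1}(\text{the uniform distribution on }A_l).$$
Then $P^j$ and $Q^j$ are products over periods. The forecast has full support, so each factor of $P^j$ is absolutely continuous with respect to the corresponding factor of $Q^j$. Their squared Hellinger distance is at most $2D_j(\alpha^t,\beta^t)+4n2^{-t-1}$, which is summable. By Kakutani's theorem, the forecast is compatible.

Player $i$ can secure $1$, while the forecast puts probability at least $\varepsilon_t/2$ on $S$ in period $t$. So $G_t\ge(1-\delta)\varepsilon_t/2$.

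q.e.d.

**Lemma A.4** Let $M$ be a stochastic matrix, and let $\mu,\mu'$ be distributions on its rows. If the rows are linearly independent, then $\|\mu-\mu'\|_1\le K_MH(\mu M,\mu'M)$. If each row has a positive entry in a column where all other rows vanish, then $H(\mu,\mu')\le K_MH(\mu M,\mu'M)$. The constant $K_M$ depends only on $M$.

Proof - In the first case, $\mu\mapsto\mu M$ has a linear left inverse, and $\|\cdot\|_1\le2H$. In the second, keep only the designated columns in the sum that defines $H^2(\mu M,\mu'M)$.

q.e.d.

**Proof of Proposition 4** - Suppose the players other than $i$ use a pure profile $a_{-i}$ and are forecast correctly. Then $D_i=0$, and for every other observer,
$$D_j=H^2\big(\rho(\alpha_i,a_{-i}),\rho(\beta_i,a_{-i})\big).$$

If monitoring is not identifying, there are $i$, $a_{-i}$ and $\lambda\ne0$ with $\sum_{a_i}\lambda(a_i)\rho(a_i,a_{-i})=0$. The entries of $\lambda$ add up to zero. Let $\alpha_i$ and $\beta_i$ be its normalized negative and positive parts. Then $e=1$ and $D=0$, so $\nu=0$.

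If monitoring is not revealing, take $i$ and $a$ at which the condition fails. Let $\alpha_i$ be uniform on $A_i\setminus\{a_i\}$, and let $\beta_i=(1-\varepsilon)\alpha_i+\varepsilon a_i$. The two signal distributions differ by $O(\varepsilon)$, and only on signals that have positive probability under $\alpha$. So $D\le K\varepsilon^2$, and $\nu\le1/2$.

It remains to prove (1) with $J=\{1,\dots,n\}$, with $p=2$ under identifying monitoring and $p=1$ under revealing monitoring. This gives $\nu\ge1/p$, and lemma A.3 then gives the last assertion. Let $\operatorname{dist}$ denote $\|\cdot\|_1$ in the first case and $H$ in the second.

Suppose $n=2$, and let $\{i,j\}=\{1,2\}$. Then
$$D_j=\sum_{a_j}\alpha_j(a_j)\,H^2\big(\rho(\alpha(\cdot|a_j),a_j),\rho(\beta_i,a_j)\big).$$
Apply lemma A.4 for each $a_j$ and average. This gives $\operatorname{dist}(\alpha,\beta_i\otimes\alpha_j)\le K\sqrt{D_j}$. Taking marginals, $\operatorname{dist}(\alpha_i,\beta_i)\le K\sqrt{D_j}$. Therefore
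$$\operatorname{dist}(\alpha,\beta)\le\operatorname{dist}(\alpha,\beta_1\otimes\alpha_2)+\operatorname{dist}(\alpha_2,\beta_2)\le K\sqrt{D_1+D_2}.$$
Both $e$ and $D_0$ are at most $H^2(\alpha,\beta)$, which is at most $\|\alpha-\beta\|_1$. So (1) holds.

Suppose $\rho$ is a product. Each $\rho_i$ then satisfies the corresponding hypothesis of lemma A.4. For any player $j\ne i$, taking the marginal on $y_i$ gives
$$H^2(\rho_i(\alpha_i),\rho_i(\beta_i))\le D_j .$$
Hence $\operatorname{dist}(\alpha_i,\beta_i)\le K\sqrt{D_j}$, which bounds $e$ as required. Moreover,
$$\sqrt{D_0}\le H\big(\rho(\alpha),\rho(\alpha_1,\beta_{-1})\big)+H\big(\rho_1(\alpha_1),\rho_1(\beta_1)\big)\le\sqrt{D_1}+\sqrt{D_2}.$$
So (1) holds again.

q.e.d.

For a monitoring structure $F$, let
$$\omega^F_0(\varepsilon)=\min\{H^2(F(\alpha),F(\beta)):e(\alpha,\beta)\ge\varepsilon\}.$$
This is the detection function of the outside observer alone. As in proposition 1, $\omega_0^F(\varepsilon)\le2\varepsilon$. The next lemma is an application of the one-time pad.

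**Lemma A.5** There is a monitoring structure with one more player than $F$ whose detection function satisfies $\omega_0^F/4\le\omega\le\omega_0^F/2$.

Proof - Label the signals of $F$ by the integers modulo $N$. The new player chooses a key $\kappa$ modulo $N$. With probability $1/2$, the public signal is $(0,\kappa)$. With probability $1/2$, it is $(1,z+\kappa)$, where $z$ is drawn from $F$ at the actions of the other players.

Suppose $e\ge\varepsilon$. If the unused actions belong to the new player, the signals $(0,\kappa)$ give $D_0\ge\varepsilon/2\ge\omega_0^F(\varepsilon)/4$. Otherwise they belong to an original player, and they remain unused conditional on each key. The new player can subtract his key, so his term in $D$ is at least $\omega_0^F(\varepsilon)/2$.

Conversely, take a pair $(\alpha,\beta)$ for $F$. Let the key be uniform and independent of the other actions, both in truth and in the forecast. For every other observer, the signal is then uniform, whatever his own action. So $D=H^2(F(\alpha),F(\beta))/2$.

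q.e.d.

Call a function $\phi:A\to[0,2]$ a *test*, and write $\phi(\alpha)$ for its expectation under $\alpha$.

**Lemma A.6** Given a list of $N$ tests, there is a monitoring structure $F$ such that
$$\frac{\Gamma}{4N}\le H^2(F(\alpha),F(\beta))\le\frac{\Gamma}{2N},\qquad\text{where }\ \Gamma=\sum_\phi\left(\sqrt{\phi(\alpha)}-\sqrt{\phi(\beta)}\right)^2 .$$

Proof - Give each test its own signal, with probability $\phi(a)/4N$. Put the remaining probability on a blank signal. The test signals contribute $\Gamma/4N$ to $H^2$. Let $\sigma,\sigma'\le1/2$ be their total probabilities under $\alpha$ and $\beta$. The blank signal contributes
$$(\sqrt{1-\sigma}-\sqrt{1-\sigma'})^2\le(\sqrt\sigma-\sqrt{\sigma'})^2\le\Gamma/4N .$$

q.e.d.

**Proof of Proposition 5** - The speeds $0$ and $1$ are given by proposition 4. Fix a rational $p>1$. By lemmas A.5 and A.6, it is enough to find tests for which the minimum of $\Gamma$ over $\{e\ge\varepsilon\}$ is of order $\varepsilon^p$.

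Let $k=\lceil p/2\rceil$ and $p_0=p/k$. Then $1<p_0\le2$, and $k\geq 2$ if and only if $p>2$. Write
$$p_0=\frac{2u+v}{u+v},\qquad\text{with integers }u\ge1,\ v\ge0 .$$

Every player has the two actions $0$ and $1$. There are $k$ *movers*. Let $X$ be the set of movers who choose $1$, and let $M$ be the indicator that all of them do. There are also $uv$ *bystanders*, arranged in $u$ rows and $v$ columns. Let $\mathrm{Row}_r$ be the indicator that everyone in row $r$ chooses $1$. It equals $1$ if $v=0$. Define $\mathrm{Col}_s$ in the same way. The tests are:

- (a) the indicator of each action profile of the bystanders;
- (b) $M+\mathrm{Row}_r$, for $r=1,\dots,u$;
- (c) $M\cdot\mathrm{Col}_s$, for $s=1,\dots,v$;
- (d) if $k=1$, the test $1-M$;
- (e) if $k\ge2$, the test $1+M$, and the tests $1+1\{X=S\}-1\{X=S'\}$ for all sets of movers with $|S|=|S'|$.

*Upper bound.* Let $q=\varepsilon^k$, so that $q^{p_0}=\varepsilon^p$. Under both $\alpha$ and $\beta$, let the bystanders choose $1$ independently with probability $b=q^{1/(u+v)}$. Let each mover choose $1$ with probability $0$ under $\alpha$ and $\varepsilon$ under $\beta$. Then $e\ge\varepsilon$.

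The tests (a) contribute nothing to $\Gamma$. Each test (b) contributes at most $q^2/b^v=q^{p_0}$, and each test (c) contributes $qb^u=q^{p_0}$. The tests $1-M$ and $1+M$ contribute at most $q^2\le q^{p_0}$. The other tests in (e) contribute nothing, by symmetry. So $\Gamma\le K\varepsilon^p$.

*Lower bound.* Let $e(\alpha,\beta)\ge\varepsilon$. Put $w(S)=\alpha(X=S)-\beta(X=S)$. When $k\ge2$, the tests (e) are bounded by $2$, and so they give
$$|w(S)-w(S')|\le3\sqrt\Gamma\ \text{ if }|S|=|S'|,\qquad|w(\{1,\dots,k\})|\le3\sqrt\Gamma.\tag{4}$$
There are three cases.

*Case 1: the unused action belongs to a bystander.* The tests (a) give $\Gamma\ge\varepsilon\ge\varepsilon^p$.

*Case 2: mover $j$ never chooses $0$ under $\alpha$, and does so with probability at least $\varepsilon$ under $\beta$.* If $k=1$, test (d) gives $\Gamma\ge\varepsilon$. Let $k\ge2$. Every proper subset $S$ of the movers has the same size as some $S'$ that omits $j$, and $w(S')\le0$. By (4), $w(S)\le3\sqrt\Gamma$ for all $S$. Hence
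$$\varepsilon\le\sum_{S\ni j}w(S)\le3\cdot2^k\sqrt\Gamma .$$
So $\Gamma\ge c\varepsilon^2\ge c\varepsilon^p$.

*Case 3: mover $j$ never chooses $1$ under $\alpha$, and does so with probability at least $\varepsilon$ under $\beta$.* Let $\xi_l$ be the probability that mover $l$ chooses $1$ under $\beta$, and let $q=M(\beta)=\prod_l\xi_l$.

I first show that we may assume $q\ge(\varepsilon/2)^k$. This is clear if $k=1$. Otherwise, fix $l\ne j$. For $S$ containing $j$ but not $l$, let $S'$ be obtained by replacing $j$ with $l$. Then $w(S)=-\beta(X=S)$, so (4) gives
$$\beta(X=S')\ge-w(S')\ge\beta(X=S)-3\sqrt\Gamma .$$
Adding over such $S$,
$$\xi_l(1-\xi_j)\ge\xi_j(1-\xi_l)-3\cdot2^k\sqrt\Gamma .$$
That is, $\xi_l\ge\xi_j-3\cdot2^k\sqrt\Gamma$. So either $\Gamma\ge c\varepsilon^2\ge c\varepsilon^p$, or every $\xi_l$ is at least $\varepsilon/2$.

It now suffices to show that $\Gamma\ge q^{p_0}/32$. Since $p_0\geq 1$, we may assume $\Gamma<q/32$. Under $\alpha$ we have $M=0$, and under $\beta$ the players are independent. So the tests (c) give
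$$\mathrm{Col}_s(\beta)\le\Gamma/q .$$
The tests (a) and (b), respectively, give
$$\left|\sqrt{\mathrm{Row}_r(\alpha)}-\sqrt{\mathrm{Row}_r(\beta)}\right|\le\sqrt\Gamma,\qquad\left|\sqrt{\mathrm{Row}_r(\alpha)}-\sqrt{q+\mathrm{Row}_r(\beta)}\right|\le\sqrt\Gamma .$$
Therefore
$$\frac{q}{2\sqrt{q+\mathrm{Row}_r(\beta)}}\le\sqrt{q+\mathrm{Row}_r(\beta)}-\sqrt{\mathrm{Row}_r(\beta)}\le2\sqrt\Gamma .$$
Thus $q^2\le16\Gamma(q+\mathrm{Row}_r(\beta))$. Since $\Gamma<q/32$, it follows that $\mathrm{Row}_r(\beta)\ge q^2/(32\Gamma)$.

By independence, the product of the row probabilities equals the product of the column probabilities. Hence
$$\left(\frac{q^2}{32\Gamma}\right)^u\le\prod_r\mathrm{Row}_r(\beta)=\prod_s\mathrm{Col}_s(\beta)\le\left(\frac\Gamma q\right)^v .$$
This gives $\Gamma\ge q^{p_0}/32$, and completes the lower bound.

The resulting structure has $k+uv+1$ players and speed $1/p$. The choice $(k,u,v)=(1,1,1)$ gives three players and $p=3/2$. The choice $(k,u,v)=(2,1,0)$ gives three players and $p=4$.

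q.e.d.
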